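# Optimal Lower Bounds for Efficiently Learning Random Hierarchy Models via Circular Security

Claude

*Autonomous unpublished manuscript*

## Abstract

Layerwise learning of hierarchical data relies on correlations between low-level features and the label, and these correlations fade with depth. Ren, Dandi, Krzakala and Lee (2026) proved that $m^{(1+o(1))L}$ examples suffice to learn any non-degenerate $L$-level Random Hierarchy Model with $m$ rules per symbol and nontrivial signal. Their algorithm discards most of each example. Can another efficient algorithm do much better?

We show that none can, assuming the subexponential hardness of Learning with Rounding. We construct instances that satisfy their hypotheses, with $m$, the vocabulary size and the branching factor polylogarithmic in the input length. On these instances every polynomial-time learner needs $m^{(1-o(1))L}$ labeled examples, even with free access to unlabeled data. Without a time limit, polylogarithmically many examples suffice. The construction is a grammar that encrypts its own random choices under its own production rules. We also prove unconditional statistical query lower bounds when the topology of the hierarchy is unknown.

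## 1 Introduction

Deep networks are thought to learn hierarchical data from the bottom up, by grouping low-level features that predict the label in the same way. The further a feature is from the label, the less it predicts, so this mechanism needs a number of examples exponential in the depth. It is natural to ask whether this cost comes from the training method or from the problem.

Random Hierarchy Models (RHMs; Cagnetta et al., 2024) make the question precise. An RHM expands a label through $L$ levels into a sentence of length $d=s^L$, using $V$ symbols per level and $m$ rules per symbol. Ren et al. (2026) proved that layerwise gradient descent learns, from about $m^L$ examples, every RHM that satisfies a deterministic non-degeneracy and signal condition.

There are good reasons to suspect that this bound is loose. When $m,V,s$ are polylogarithmic in $d$, the whole grammar has a polylogarithmic description, while $m^L$ is polynomial in $d$. The algorithm trains on one patch per level and ignores all correlations within a sentence. Moreover, Korchinski, Favero and Wyart (2026) use such correlations, under a different hypothesis, to remove the exponential dependence on $L$. We prove that the bound is nevertheless optimal.

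**Theorem 1.1 (Informal version of Theorem 4.1).** *Assume that Learning with Rounding is subexponentially hard, and fix $\varepsilon>0$. There are RHMs with $m,V,s=\operatorname{polylog}d$ that satisfy the hypotheses of Ren et al., on which every polynomial-time learner with $m^{(1-\varepsilon)L}$ labeled examples has accuracy $o(1)$. This remains true if the learner may draw unlabeled sentences freely.*

More generally, if the signal at the bottom level is $\rho=m^{-\gamma L}$ for a rational $\gamma\in(0,1)$, the worst-case sample complexity of efficient learning is $\rho^{-2+o(1)}$. If the signal condition is dropped, efficient learning is impossible.

The difficulty is that the hypotheses leave no place to keep a secret. The signal condition forces the label to leak every production rule. For the leak to cost $\rho^{-2}$ examples, it must be covered by noise that the learner cannot see. In a non-ambiguous grammar, however, all noise can be computed from the sentence and the rules. So the rules must hide the noise, and the noise must hide the rules. We resolve this circle with key-dependent message security, which we derive from the plain hardness assumption.

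Ren et al. also ask whether their result extends to hierarchies of unknown topology. Theorem 4.7 gives a negative answer for statistical query algorithms when the leaves are permuted, even if the rules are known and every patch carries constant signal.

Our instances are worst-case members of the class covered by the upper bound. We make no hardness claim for uniformly random rules.

**Organization.** Section 2 gives the definitions and the hardness assumption. Section 3 motivates the construction. Section 4 states the results, defines the grammar and reduces the main theorem to a few lemmas. Section 5 concludes. Appendices A and B contain the remaining proofs for the main theorem, and Appendix C treats unknown topology.

### 1.1 Related work

**Random Hierarchy Models.** Cagnetta et al. (2024) identified the $m^L$ scaling through experiments and a signal-to-noise calculation. That calculation concerns one statistic and does not constrain other algorithms. Korchinski et al. (2026) recover the non-root hierarchy from $\tilde O(Vm^3)$ sentences when patches are balanced and are separated by their correlations with nearby symbols. Our theorem shows that such a guarantee cannot follow from label signal alone. Parley, Cagnetta and Wyart (2026) study trees that vary between sentences. Lower bounds for related tree models, such as those of Mossel (2016) and Huang and Mossel (2025), apply to restricted classes of algorithms. We know of no earlier lower bound on the RHM sample exponent that covers all efficient learners.

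**Cryptographic hardness of learning.** Learning a decryption function is hard by an argument of Kearns and Valiant (1994). Mossel and Roch (2006) encode noisy parity in singular latent tree models, and Daniely and Vardi (2021) prove hardness for automata under the uniform distribution. Chen et al. (2022) use Learning with Rounding for noise-free learning problems. Gaps between statistical and computational sample complexity go back to Decatur, Goldreich and Ron (1999) and Servedio (2000). Their classes reveal the secret on rare, recognizable examples. As Section 3 explains, that device would give only half of the exponent here.

**Key-dependent messages.** Our cryptographic tools are known. Applebaum, Cash, Peikert and Sahai (2009) introduced both the passage to short keys and the use of modulus $p^2$ to encrypt affine functions of the key. Applebaum (2011) extended such security to richer functions through randomized encodings. The encoding we use combines Ben-Or and Cleve (1992) with Kilian (1988). For the relation between rounding and uniform noise, see Bogdanov et al. (2016). Our contribution is a uniform, non-ambiguous grammar that remains secure although *every intermediate value of its own decryption* is correlated with the label, together with the argument that yields the sharp exponent.

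## 2 Setup

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. We identify $\mathbb F_p$ with $\{0,\dots,p-1\}$ and $\mathbb Z_{p^2}$ with $\{0,\dots,p^2-1\}$. The $3\times3$ matrix units are $E_{ij}$.

### 2.1 Random Hierarchy Models

A **$(V,m)$-uniform RHM** has a vocabulary of size $V$ at each level $0,\dots,L$. Each symbol at a level $l<L$ has $m$ distinct rules, each of which rewrites it as a **patch** of $s$ symbols at level $l+1$. To draw an example $(x,\zeta)$, choose a uniform label $\zeta$ at level $0$ and expand all symbols by independent uniform rules. The sentence $x$ is the resulting string at level $L$.

The RHM is **non-ambiguous** if no patch has two parents. Patches with the same parent are **synonyms**. A node at level $l$ has **height** $L-l$, and its **text** is the part of $x$ below it.

For a possible level-$l$ patch $\mu$, let $q^{(l)}_\mu$ be the distribution of the label given that the first level-$l$ patch is $\mu$.

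**Definition 2.1.** A non-ambiguous $(V,m)$-uniform RHM is **$\kappa$-non-degenerate** if, at every level, each possible patch occurs in the first position with probability at least $1/(\kappa Vm)$. Its **signal** $\rho^{(l)}$ is the minimum of $\|q^{(l)}_\mu-q^{(l)}_{\mu'}\|$ over non-synonyms $\mu,\mu'$.

Assumption 4.1 of Ren et al. consists of these properties, with $\rho^{(l)}\ge K_\rho m^{-l/2}$ for all $l\in[L]$. For $K_\rho=1$, their theorem learns the label exactly, with any fixed success probability, from $\operatorname{poly}(\kappa,m,V,s,L)\,m^L$ examples. The running time is polynomial in that number and in $d$.

### 2.2 Learners

A **learner** is a randomized circuit that receives $N$ labeled examples, any number of unlabeled sentences and one test sentence, all drawn independently. Its **accuracy** is the probability that it outputs the label of the test sentence. It may depend arbitrarily on the family from which the RHM is chosen. In particular, it knows the tree.

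### 2.3 Hardness assumption

**Assumption 2.2 (Learning with Rounding, LWR).** *There is $\delta\in(0,1)$ such that the following holds for all large $k$ and all primes $p\in[k,2k]$. Draw $\sigma\in\mathbb Z_{p^2}^k$ uniformly. No circuit of size $2^{k^\delta}$ distinguishes, with advantage $1/3$, independent samples*
$$\big(a,\ \lfloor\langle a,\sigma\rangle/p\rfloor\big),\qquad a\sim\mathrm{Unif}(\mathbb Z_{p^2}^k),$$
*from independent uniform elements of $\mathbb Z_{p^2}^k\times\mathbb F_p$.*

Banerjee, Peikert and Rosen (2012) introduced LWR. For polynomial moduli, they suggested that it is exponentially hard whenever the ratio of the two moduli is an integer of order at least $\sqrt k$. Here the ratio is $p\ge k$, and we require only subexponential hardness. The reductions from Learning with Errors in that paper and in Bogdanov et al. (2016) do not cover a polynomial modulus with this many samples; see also Newton and Richelson (2023). We assume no form of circular security.

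## 3 Warm-up: Three constructions

This section is informal and is not used in the proofs.

**Construction 1: encrypting the label.** Let the bottom rules contain a key $\tau$, and let the lowest $h\ll L$ levels carry out decryption. Each symbol at height $h$ is then a message, and its text is a ciphertext. Such a grammar is hard to learn. But its low-level symbols say nothing about the label, so the signal condition fails.

**Construction 2: leaking with visible coins.** To create signal, choose a node on the leftmost path and pass its symbol up to the root. At each step, keep the value with probability $\lambda=m^{-1/2}$ and randomize it otherwise. This gives signal about $\lambda^l$ at level $l$. However, non-ambiguity forces the coins to be recorded in the sentence. A learner who reads them can wait for examples in which the value was never randomized. This takes only about $\lambda^{-L}=m^{L/2}$ examples.

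**Construction 3: encrypting the coins.** If the coins are hidden, the label is a noisy copy of the leaked symbol with bias about $\lambda^L$. Detecting this bias takes $\lambda^{-2L}=m^L$ examples. We therefore encrypt the coins. A separate key for them would not help, since the signal condition would force it to leak too.

For the analysis we reverse the order of sampling. We draw the label and the leaked symbol *independently*, which is statistically undetectable with far fewer than $\lambda^{-2L}$ examples. We then choose coins that connect the two. These coins depend on $\tau$, but they appear only inside ciphertexts. It remains to encrypt them without knowing $\tau$.

## 4 Lower bounds and proof sketch

**Theorem 4.1.** *Suppose Assumption 2.2 holds. Fix $c\ge2$ and a rational $\gamma\in(0,1)$. For infinitely many $d$, there is a family $\{P_\tau\}$ of RHMs, indexed by keys of $(\log d)^{O(1)}$ bits, with common parameters*
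$$m=s,\qquad m,V,\kappa=(\log d)^{O(1)},\qquad L=\Theta(\log d/\log\log d),$$
*such that the following hold.*

*(a) Every $P_\tau$ is $(V,m)$-uniform, non-ambiguous and $\kappa$-non-degenerate, and $\rho^{(l)}\ge\frac12m^{-\gamma(l-1)}$ for all $l\in[L]$.*

*(b) There is a constant $C$ such that every learner of size $\exp((\log d)^c)$ with*
$$N\le m^{2\gamma L-C\log\log d}$$
*labeled examples has accuracy $o(1)$, on average over a uniform key.*

*(c) There is a second such family, satisfying (a) except for the signal bound, for which (b) holds with no restriction on $N$.*

**Remark (tightness).** For $\gamma=1/2$, the hypotheses of Ren et al. hold with $K_\rho=1$, and $m^L=d$. Their algorithm uses $d\cdot\operatorname{polylog}d$ examples, while every efficient learner needs $d\cdot e^{-O((\log\log d)^2)}$.

The exponent is also tight for other $\gamma$, by the clustering construction in their Section 3. Let $\rho=\min_l\rho^{(l)}$. By the Chernoff and vector Hoeffding bounds, $O(\kappa Vm\rho^{-2}\log(LVm))$ examples estimate every $q^{(l)}_\mu$ to within $\rho/5$. Merging patches whose estimates are within $\rho/2$ then recovers the synonyms level by level.

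Without a time limit, any key consistent with $\operatorname{polylog}(d)/\varepsilon$ examples has error at most $\varepsilon$ with high probability, by a union bound over keys. The lower bound is therefore purely computational.

### 4.1 The grammar

Let $n=2^t$ be large, let $p$ be the smallest prime above $n$, and let $G=\mathrm{SL}_3(\mathbb F_p)$, so that $|G|=p^3(p^2-1)(p^3-1)$. Write $\gamma=c_1/c_2$ with integers $2\le c_1\le c_2-2$. Set
$$M=2|G|,\qquad V=2M,\qquad m=s=M^{c_2},\qquad\lambda=M^{-c_1}=m^{-\gamma},$$
$$L=\lfloor n^{\delta/(2c)}\rfloor,\qquad h=(C_0+1)t+4,\qquad H=L-h,$$
where $C_0$ is the absolute constant of Lemma A.1. Then $n=(\log d)^{\Theta(1)}$ and $h=O(\log\log d)$. The key is $\tau\in\{0,\dots,p-1\}^n$.

At each height $1,\dots,L-1$ there are $M$ **ordinary** symbols and $M$ **spine** symbols. Some ordinary symbols are called **clear**, and two of those are named $0$ and $1$. At height $0$ there are $V$ symbols, of which only $0$ and $1$ are used.

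**From moves to rules.** We describe each symbol by a list of moves. A move consists of a **head** symbol, a list of **payload** symbols and a string called the **tag**. The number $m'$ of moves will always divide $m$. Each move, together with a counter in $[m/m']$, gives one rule, whose patch contains:

1. the head, in the first position;
2. the payload, padded with $0$s to a fixed length $O(\log m)$;
3. a fixed-length binary code, written in the clear symbols $0,1$, for the tag, the counter and the *kind* of the parent (clear, sum, digit, matrix, sealed or spine);
4. further $0$s, up to length $s$.

Thus every symbol has $m$ rules, and a uniform rule is a uniform move with an independent counter.

**Ordinary symbols.** All their moves have head $0$. In the table, $u\in\mathbb Z_{p^2}$, $z\in\mathbb F_p$, $g\in G$ and $b\in\{0,1\}$. At height $k$, the set $I$ is a dyadic subinterval of $[n]$ of length $2^{k-1}$, with halves $I',I''$.

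| Symbol | Height | Payload | Tag | Moves |
|---|---|---|---|---|
| sum $(\{i\},u)$ | $1$ | none | $(i,\alpha_i,r_i)$ with $\alpha_i\tau_i+r_i=u$ in $\mathbb Z_{p^2}$ | $p^2$ |
| sum $(I,u)$ | $2,\dots,t+1$ | $(I',u'),(I'',u'')$ with $u'+u''=u$ | empty | $p^2$ |
| digit $z$ | $t+2$ | $([n],u)$ with $\lfloor u/p\rfloor=z$ | empty | $p$ |
| matrix $g$ | $t+3$ | the nine entries of $g$, as digits | empty | $1$ |
| matrix $g$ | $t+4,\dots,h-1$ | $g',g''$ with $g'g''=g$ | empty | $M/2$ |
| sealed bit $[b]$ | $h$ | the matrix $\mathrm{Id}+bE_{12}$ | empty | $1$ |
| sealed bit $[b]$ | $h+1,\dots,L-1$ | $[b]$ | empty | $1$ |
| clear | $1,\dots,L-1$ | none | its own name | $1$ |

Each height has at most $M/2$ non-clear ordinary symbols, and we add clear ones to reach $M$. We number the ordinary symbols at height $k$ as $o_k(y)$, $y\in\mathbb Z_M$, with $o_k(0)=0$. Only the first row of the table depends on $\tau$.

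**Spine symbols.** A **seed** is a pair $\xi=(\xi',\xi'')\in[1/\lambda]\times\mathbb Z_M$. Its shift $\operatorname{sh}(\xi)$ is $0$ if $\xi'=1$, and $\xi''$ otherwise. The spine symbols are $S(y)$ for $y\in\mathbb Z_M$. At height $k\ge2$, the symbol $S(y)$ has one move for each $\omega\in[p]$ and each seed $\xi$:

- If $\omega=1$, the head is $o_{k-1}(y)$, and we say that the spine **stops**. Otherwise the head is $S(y+\operatorname{sh}(\xi))$.
- If $k>h$, the payload is the binary expansion of $\xi$ in sealed bits, and the tag is $\omega$.
- If $k\le h$, there is no payload, and the tag is $(\omega,\xi)$.

This gives $pM^{c_1+1}$ moves, which divides $m$. At height $1$, the symbol $S(y)$ has a single move, with head $0$ and tag $y$.

**Labels.** A label is a pair $(y,b)\in\mathbb Z_M\times\{0,1\}$. It has the moves of $S(y)$, with $[b]$ appended to the payload. The bit $b$ serves only to make the number of labels equal to $V$.

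For part (c), take seeds $\xi\in\mathbb Z_M$ with $\operatorname{sh}(\xi)=\xi$, and read $\lambda=0$ in all estimates.

**Proposition 4.2.** *Every $P_\tau$ is $(V,m)$-uniform, non-ambiguous and $p$-non-degenerate, and $\rho^{(l)}\ge\lambda^{l-1}/2$ for all $l\in[L]$.*

The proof is in Appendix B.

### 4.2 Generating text without the key

A **challenge** is a stream of pairs $(\alpha,\beta)\in\mathbb Z_{p^2}^n\times\mathbb Z_{p^2}$. In the **uniform** challenge, the pairs are independent and uniform. In the **real** challenge, a uniform key $\tau$ is drawn once. Each pair then has a fresh uniform $\alpha$ and $\beta=\langle\alpha,\tau\rangle+e$, with a fresh uniform $e\in\{0,\dots,p-1\}$.

**Lemma 4.3.** *Under Assumption 2.2, for large $n$, no circuit of size $2^{n^\delta/2}$ distinguishes the two challenges with advantage $1/n$.*

**Lemma 4.4 (Key-dependent sealing).** *There are $\operatorname{poly}(d)$-time procedures that use fresh challenge pairs, do not know $\tau$, and generate:*

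*(i) a text for any given ordinary symbol that is not a sum symbol;*

*(ii) a text for the sealed bit $[f(\langle\alpha,\tau\rangle+r)]$ at any height from $h$ to $L-1$, given $\alpha\in\mathbb Z_{p^2}^n$, $r\in\mathbb Z_{p^2}$ and $f:\mathbb Z_{p^2}\to\{0,1\}$.*

*Under the real challenge, conditionally on $\tau$, the arguments and all earlier calls, each output has exactly the law prescribed by $P_\tau$. Under the uniform challenge, the output of (ii) is independent of $(f,\alpha,r)$ and of earlier calls.*

### 4.3 Decoupling the label

Let $Y_l$ be the value of the spine at level $l$, so that the label is $(Y_0,b)$. Let $\mathcal E$ be the event that the spine does not stop at any of the levels $0,\dots,H-1$. These are exactly the levels whose seeds are sealed. We have $\Pr(\mathcal E^c)\le L/p$.

Define a second distribution $Q_\tau$ on derivations by changing only one thing: given $\mathcal E$, the pair $(Y_0,Y_H)$ is uniform on $\mathbb Z_M^2$. The probability of $\mathcal E$, the law given $\mathcal E^c$, and the law given $(\mathcal E,Y_0,Y_H)$ are as in $P_\tau$.

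**Lemma 4.5.** *For every $\tau$ and $N$, we have $\mathrm{TV}(P_\tau^{\otimes N},Q_\tau^{\otimes N})\le\sqrt{NM\lambda^{2H}/2}$.*

**Lemma 4.6 (Simulation).** *There are $\operatorname{poly}(d)$-time procedures that, under the real challenge with key $\tau$, generate independent labeled examples from $Q_\tau$ and independent unlabeled sentences from $P_\tau$. Under the uniform challenge, their outputs are independent, $\mathcal E$ has the same probability, and given $\mathcal E$ the label of a generated example is uniform and independent of its sentence.*

**Proof of Theorem 4.1.** Part (a) is Proposition 4.2. For (b), consider a learner with average accuracy $\mathrm{acc}$. Use Lemma 4.6 to generate its $N$ labeled examples, its unlabeled sentences and one labeled test example. Accept if it predicts the test label.

This distinguisher has size $\exp((\log d)^c)\operatorname{poly}(d)$. That is below $2^{n^\delta/2}$, because $(\log d)^c\le n^{\delta/2}(\log n)^{O(1)}$.

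Under the real challenge, Lemma 4.5 shows that it accepts with probability at least $\mathrm{acc}-\sqrt{(N+1)M\lambda^{2H}/2}$. The unlabeled sentences add no error, since their law is exact. Under the uniform challenge, it accepts with probability at most $1/V+L/p$. Lemma 4.3 gives
$$\mathrm{acc}\le\frac1V+\frac Lp+\frac1n+\sqrt{(N+1)M\lambda^{2H}/2}.$$
The right side is $o(1)$ whenever
$$N\le\lambda^{-2H}/M^2=m^{2\gamma(L-h)}/M^2=m^{2\gamma L-O(\log\log d)}.$$
For (c), we have $\lambda=0$, so the last term vanishes for every $N$. ∎

### 4.4 Unknown topology

Now suppose that the rules are known, but the positions of the sentence are rearranged by a fixed unknown permutation. A **statistical query (SQ)** algorithm with tolerance $\varepsilon$ submits functions $\phi(x,\zeta)\in[-1,1]$ and receives their expectations, up to an adversarial error $\varepsilon$ (Kearns, 1998). The next result is unconditional.

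**Theorem 4.7.** *For each of the following, there are an RHM and a distribution on permutations such that the stated bound holds for every SQ algorithm with $T$ queries and tolerance $\varepsilon$.*

*(a) The RHM has $V=m=4$, $s=2$, any $L\ge2$, $\kappa=1$ and $\rho^{(l)}\ge m^{-l/2}$. The accuracy exceeds $3/4+\varepsilon$ with probability at most $(T+1)\varepsilon^{-2}2^{-d/4}$.*

*(b) The RHM has $V=2$ and $m=s=\Theta(\log d)$, for infinitely many $d$. The conditions of Definition 2.1 hold at every position, with $\kappa=1$ and $\rho^{(l)}\ge1$. The accuracy exceeds $1/2+\varepsilon$ with probability at most $(T+1)\varepsilon^{-1}d^{-\Omega(\log\log d)}$.*

By (a), the hypotheses of Ren et al. allow exponential SQ complexity once the tree is hidden. By (b), requiring strong signal at every patch does not restore polynomial complexity.

## 5 Conclusion

Under LWR, the exponent in the theorem of Ren et al. is optimal among all efficient learners, and its signal condition cannot be removed. Improving the exponent requires a stronger hypothesis on the grammar, whatever the architecture, optimizer or pretraining objective.

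Our parameters $m,V,s$ are large powers of $\log d$, and it would be interesting to reduce them to $\Theta(\log d)$. It also remains open whether unknown topology can be handled in polynomial time when $m,V,s$ are constant and every patch carries signal.

## Appendix A. Proofs for Theorem 4.1

We treat uniform sampling from finite sets, and rejection sampling with inverse-polynomial acceptance probability, as exact. Cutting each draw off after $\operatorname{poly}(n)$ trials introduces an error of at most $2^{-n}$. There are at most $2^{n^\delta}$ draws in total, so these errors do not affect any conclusion.

### A.1 From rounding to short keys

**Proof of Lemma 4.3.** Suppose that $D$ distinguishes the two challenges with advantage $1/n$.

*Step 1: arbitrary secrets.* Consider pairs $(a,\langle a,\sigma\rangle+e)$, where $\sigma\in\mathbb Z_{p^2}^n$ is fixed, $a$ is uniform and $e$ is uniform on $\{0,\dots,p-1\}$. Collect the first $n$ pairs as $(A,v)$, where $v=A\sigma+\tau$. The error vector $\tau$ is a uniform key, independent of $A$. The matrix $A$ is invertible with probability at least $1/2$, and we reject if it is not.

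Map each later pair $(a,\beta)$ to $(\alpha,\beta+\langle\alpha,v\rangle)$, where $\alpha=-A^{-\top}a$. Since
$$\langle\alpha,v\rangle=-\langle a,\sigma\rangle+\langle\alpha,\tau\rangle,$$
the result is a real challenge. Uniform pairs are mapped to a uniform challenge.

Running $D$ on the result gives advantage at least $1/(2n)$, with acceptance probabilities that do not depend on $\sigma$. Repeating $\operatorname{poly}(n)$ times and thresholding gives a test $D'$ that errs with probability at most $2^{-n}$, both on uniform pairs and for every $\sigma$.

*Step 2: rounding.* Take LWR samples $((a,a_0),z)$ in dimension $n+1$, with secret $(\sigma,\sigma_0)$. For each unit $w\in\mathbb Z_{p^2}$, run $D'$ on the pairs $(-a,\ a_0w-pz)$. Accept if any run accepts.

With probability $1-1/p$, the coordinate $\sigma_0$ is a unit. In that case $\langle a,\sigma\rangle+a_0\sigma_0=pz+e$, with $e$ uniform on $\{0,\dots,p-1\}$ and independent of $a$. The run with $w=\sigma_0$ therefore receives pairs $(-a,\langle-a,\sigma\rangle+e)$, and accepts with probability at least $1-2^{-n}$.

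On uniform samples, every run receives uniform pairs, so we accept with probability at most $p^22^{-n}$. The advantage is $1-o(1)$ and the size is $\operatorname{poly}(n)2^{n^\delta/2}$. Since $n+1\le p\le2n$, this contradicts Assumption 2.2. ∎

### A.2 Key-dependent sealing

We use the following theorem of Ben-Or and Cleve (1992). Let $F$ be a formula of depth $\Delta$ over a field, with binary addition and multiplication gates. Then $\mathrm{Id}+FE_{12}$ is a product of at most $4^\Delta$ matrices $\mathrm{Id}\pm yE_{ij}$, where $i\ne j$ and $y$ is a variable or a constant. The product can be constructed in time polynomial in $4^\Delta$ and the description of $F$.

**Lemma A.1.** *There is an absolute integer constant $C_0$ with the following property. Let $K=n^{C_0}$. Given $(f,\alpha,r)$ as in Lemma 4.4, one can construct in $\operatorname{poly}(n)$ time matrices $A_1(\tau),\dots,A_K(\tau)$, with entries affine in $\tau$ over $\mathbb F_p$, such that for every key they lie in $G$ and*
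$$A_1(\tau)\cdots A_K(\tau)=\mathrm{Id}+f(\langle\alpha,\tau\rangle+r)E_{12}.$$

**Proof.** Each binary digit of $\alpha_i\tau_i\bmod p^2$ is a function of $\tau_i\in\mathbb F_p$. It is therefore a polynomial of degree below $p$, and has a formula of depth $O(\log p)$.

Carry-save addition computes the integer sum of these $n$ numbers and $r$ in Boolean depth $O(\log n)$. The sum has $O(\log n)$ bits. Hence any function of it, including reduction modulo $p^2$ followed by $f$, has depth $O(\log n)$ through its disjunctive normal form.

Replacing AND by multiplication and NOT by $y\mapsto1-y$ gives a formula over $\mathbb F_p$ of depth $O(\log n)$. Apply the theorem above and pad the product with identity matrices. ∎

**Proof of Lemma 4.4.** We first record the laws to be reproduced. By induction on height, the height-one tags below a sum symbol $(I,u)$ are uniform subject to
$$\sum_{i\in I}(\alpha_i\tau_i+r_i)=u.\tag{1}$$
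Below a digit $z$, they are therefore uniform subject to
$$\sum_{i\in[n]}(\alpha_i\tau_i+r_i)\in pz+\{0,\dots,p-1\}.\tag{2}$$
Similarly, below a sealed bit $[b]$ there are $2^{C_0t}=K$ matrices at height $t+3$. They are uniform in $G^K$ subject to having product $\mathrm{Id}+bE_{12}$.

Above height one, all sum, digit, matrix and sealed symbols have empty tags. The kinds and positions of their children do not depend on their values. Their text can thus be generated from the height-one tags alone, by drawing the counters and expanding the clear symbols. We call this step *formatting*. It does not use $\tau$.

*Affine digits.* Let $z(\tau)=z_0+\langle w,\tau\rangle\bmod p$, with $z_0$ and $w$ known. Take a fresh challenge pair $(\tilde\alpha,\tilde\beta)$. Put $\alpha'=pw-\tilde\alpha$, and draw $r'_1,\dots,r'_n$ uniformly subject to $\sum_ir'_i=\tilde\beta+pz_0$. Under the real challenge,
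$$\langle\alpha',\tau\rangle+\sum_ir'_i=p\big(z_0+\langle w,\tau\rangle\big)+e=pz(\tau)+e\pmod{p^2}.$$
Here $\alpha'$ and $e$ are independent and uniform, so $(\alpha',r')$ has the law (2) for the digit $z(\tau)$. Under the uniform challenge, $(\alpha',r')$ is uniform, whatever $z_0$ and $w$ are.

*Part (ii).* Take the matrices of Lemma A.1. Draw $R_1,\dots,R_{K-1}$ uniformly from $G$, put $R_0=R_K=\mathrm{Id}$, and define
$$g_j(\tau)=R_{j-1}^{-1}A_j(\tau)R_j.$$
For fixed $\tau$, the map $(R_1,\dots,R_{K-1})\mapsto(g_1,\dots,g_{K-1})$ is a bijection, and the product of all the $g_j$ telescopes. So $(g_j)$ is uniform subject to having the required product.

Every entry of $g_j(\tau)$ is a known affine function of $\tau$. Apply the procedure for affine digits to each entry, and format the result. Under the uniform challenge, all the resulting pairs $(\alpha',r')$ are independent and uniform, so the text is independent of the arguments.

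*Part (i).* Clear symbols expand by rules that do not involve $\tau$. For a matrix or digit, apply the known rules down to the digits, use the affine procedure with $w=0$, and format. For a sealed bit, use (ii) with constant $f$. ∎

### A.3 Decoupling and simulation

A uniform seed has shift law $\lambda\delta_0+(1-\lambda)U$, where $\delta_y$ is the point mass at $y$ and $U$ is uniform on $\mathbb Z_M$. The sum of $j$ independent shifts therefore has law
$$\lambda^j\delta_0+(1-\lambda^j)U.\tag{3}$$
The stopping decisions are independent of the seeds and the label.

**Proof of Lemma 4.5.** Off $\mathcal E$, the likelihood ratio $dP_\tau/dQ_\tau$ is $1$. On $\mathcal E$, by (3), it is
$$1+\lambda^H\big(M\,\mathbb 1\{Y_0=Y_H\}-1\big).$$
Hence $\mathrm{KL}(P_\tau\|Q_\tau)\le\chi^2(P_\tau\|Q_\tau)\le(M-1)\lambda^{2H}$. Additivity of KL and Pinsker's inequality give the claim. ∎

**Proof of Lemma 4.6.** Draw the variables $\omega$ for levels $0,\dots,H-1$. If $\mathcal E$ fails, the spine ends in an ordinary symbol of height at least $h$, which is clear or sealed. In that case, draw the label and seeds as in $P_\tau$, and generate all remaining text by Lemma 4.4(i). From now on, assume $\mathcal E$.

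*Step 1: the text below $S(Y_H)$.* We generate this text with $Y_H$ uniform. Draw the spine moves from level $H$ downward, until the spine stops or reaches height one. Let $Z$ be the sum of the shifts applied along this stretch, and let $Y_*=Y_H+Z$ be the final value. Drawing $Y_H$ uniformly is equivalent to drawing $Y_*$ uniformly and independently of these moves, so we do the latter. There are two cases.

- The spine reaches height one, or ends in an ordinary symbol that is not a sum symbol. Generate the remaining text directly or by Lemma 4.4(i). The value $Y_H=Y_*-Z$ is known.
- The spine ends in a sum symbol $(I,u)$. Keep $I$ and discard $u$. Draw $(\alpha_i,r_i)_{i\in I}$ uniformly, and format them. Given $I$, the discarded $u$ was uniform on $\mathbb Z_{p^2}$. By (1), we obtain the correct joint law of symbol and text by defining $u=\sum_{i\in I}(\alpha_i\tau_i+r_i)$. This value is unknown to the simulator.

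In both cases,
$$Y_H=F(\langle\alpha,\tau\rangle+r)\tag{4}$$
for known $\alpha$, $r$ and $F:\mathbb Z_{p^2}\to\mathbb Z_M$. In the first case, $F$ is constant. In the second, $\alpha$ is extended by zeros outside $I$, $r=\sum_{i\in I}r_i$, and $F(u)$ is the number of the symbol $(I,u)$ minus $Z$.

*Step 2: a labeled example.* Draw the label $(Y_0,b)$ uniformly and independently of Step 1. For **every** $y\in\mathbb Z_M$, draw a sequence $\xi^{(y)}$ of $H$ seeds, uniformly subject to its shifts summing to $y-Y_0$. By (3), rejection sampling accepts with probability at least $1/(2M)$.

Under $Q_\tau$, given $(\mathcal E,Y_0,Y_H)$, the sealed seeds are uniform subject to their shifts summing to $Y_H-Y_0$. They are also independent of the text from Step 1. For each fixed $\tau$, the sequence $\xi^{(Y_H)}$ has exactly this conditional law.

By (4), each bit of $\xi^{(Y_H)}$ equals $f(\langle\alpha,\tau\rangle+r)$ for a known Boolean function $f$. Generate its text by Lemma 4.4(ii), and do the same for $[b]$. Everything else in the top $H$ spine patches is clear text encoding the kind, $\omega$ and a uniform counter. Under the real challenge, the resulting example has law $Q_\tau$.

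The label enters the sentence only through the arguments passed to Lemma 4.4(ii). Under the uniform challenge, the sentence is therefore independent of the label.

*Step 3: an unlabeled sentence.* Under $P_\tau$ given $\mathcal E$, the value $Y_0$ is uniform and independent of the first $H$ seeds, so the same is true of $Y_H$. Given these seeds, the sentence depends on $Y_0$ only through the text below $S(Y_H)$. We may thus run Step 1, draw $b$ and the first $H$ seeds independently and uniformly, and seal them as known bits. This gives exactly the sentence law of $P_\tau$.

Each example uses fresh randomness and fresh challenge pairs, which proves the independence claims. ∎

## Appendix B. Signal lower bounds

**Proof of Proposition 4.2.** Every vocabulary has size $V$. Distinct pairs of a move and a counter give distinct patches, so every symbol has $m$ rules.

A patch records the kind of its parent. For an ordinary parent, the table shows that the payload and tag determine it. For a spine parent or label, the patch determines $\omega$, $\xi$ and the head, and hence $y$. It also contains $[b]$ in the case of a label, and at height one the tag is $y$ itself. So the grammar is non-ambiguous.

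It follows that the first patch at level $l$ has probability $1/m$ times that of its parent, and that the two give the same label posterior. For $l=1$ the parent is the label, and both claims are immediate. It remains to study the first symbol at a level $j=l-1\in[L-1]$.

*Non-degeneracy.* Since $L\le p/2$, we have $(1-1/p)^L\ge1/2$. There are three cases for this symbol.

1. The spine has not stopped. The symbol is $S(Y_j)$, and each value occurs with probability at least $1/(2M)$.
2. The spine stopped at level $j-1$. The symbol is $o_{L-j}(Y_{j-1})$, and each value occurs in this way with probability at least $1/(2pM)$.
3. The spine stopped earlier. The symbol is $o_{L-j}(0)$, and this event is independent of the label.

Every symbol thus has probability at least $1/(pV)$, which gives $\kappa=p$.

*Signal.* By (3), the posterior of $Y_0$ given the symbol has the form $U+\theta(\delta_y-U)$, where
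$$\theta=\begin{cases}\lambda^j&\text{for }S(y),\\ \lambda^{j-1}&\text{for }o_{L-j}(y),\ y\ne0,\\ w\lambda^{j-1}&\text{for }o_{L-j}(0).\end{cases}$$
Here $w$ is the conditional probability of case 2 given the symbol $o_{L-j}(0)$. It satisfies $w\ge1/(2pM)\ge2\lambda$, because $\lambda\le M^{-2}$.

Take two distinct symbols, with parameters $(y,\theta)$ and $(y',\theta')$, and let $\Delta$ be the difference of their posteriors.

- If $y\ne y'$, then $\Delta_y-\Delta_{y'}=\theta+\theta'\ge\lambda^j$.
- If $y=y'$, one symbol is a spine symbol and the other is ordinary. For any $y''\ne y$, we then have $|\Delta_y-\Delta_{y''}|=|\theta-\theta'|\ge\lambda^j$.

In both cases, $\|\Delta\|\ge\lambda^j/\sqrt2$. The label bit $b$ is uniform and independent of $Y_0$ and the symbol, so including it divides the norm by $\sqrt2$. Therefore $\rho^{(l)}\ge\lambda^{l-1}/2$. ∎

## Appendix C. Proof of Theorem 4.7: Unknown topology

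We use the Fourier argument of Blum et al. (1994). Let $P_\pi$ be the law of a permuted example. Suppose that a reference law $P_0$ satisfies
$$\Pr_\pi\big(|\mathbb E_{P_\pi}\phi-\mathbb E_{P_0}\phi|>\varepsilon\big)\le\eta\quad\text{for every }\phi\text{ with }|\phi|\le1.\tag{5}$$
Fix the algorithm's randomness and answer its queries with their $P_0$-expectations. This fixes $T$ queries and an output classifier. Apply (5) to these queries and to the indicator that the classifier is correct. Except with probability $(T+1)\eta$, all answers are valid for $P_\pi$, and the accuracy is within $\varepsilon$ of its value under $P_0$.

**Part (a).** Use the vocabulary $\mathbb Z_4$ at every level, with the rules
$$a\to(b,c)\quad\text{whenever}\quad a=b+(c\bmod2).$$
Each pair has exactly one parent and each symbol has four rules. The string at every level is therefore uniform, and $\kappa=1$.

Given that the first symbol at level $l-1$ is $a$, the label is $a+\mathrm{Binomial}(l-1,1/2)$ modulo $4$. With $\mathrm i=\sqrt{-1}$, the conditional mean of $\mathrm i^\zeta$ is $\mathrm i^a((1+\mathrm i)/2)^{l-1}$. By Cauchy–Schwarz,
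$$\rho^{(l)}\ge\tfrac12\cdot\sqrt2\cdot2^{-(l-1)/2}=2^{-l/2}\ge m^{-l/2}.$$

Write $\operatorname{par}(A)=\sum_{j\in A}x_j\bmod2$. Every symbol has the same parity as its text. Hence
$$\zeta=y+\operatorname{par}(A')+\operatorname{par}(A)\pmod4,$$
where $y$ depends only on the first quarter of the sentence, $A'$ is the second quarter and $A$ is the last half. Permute the last $3d/4$ positions uniformly. Then $A$ is a uniform subset of size $d/2$ of the fixed set $W=A\cup A'$.

Under $P_0$, let $x$ be uniform. Set $\zeta=y+1$ if $\operatorname{par}(W)=1$, and otherwise let $\zeta$ be uniform on $\{y,y+2\}$. No classifier has accuracy above $3/4$ under $P_0$. Moreover,
$$\mathbb E_{P_\pi}\phi-\mathbb E_{P_0}\phi=\mathbb E_x\big[\psi(x)(-1)^{\operatorname{par}(A)}\big],\qquad\psi(x)=\mathbb 1\{\operatorname{par}(W)=0\}\,\frac{\phi(x,y)-\phi(x,y+2)}2.$$
The function $\psi$ is bounded by $1$ and does not depend on $A$. The $\binom{3d/4}{d/2}\ge2^{d/4}$ possible characters are orthonormal. Bessel's inequality gives (5) with $\eta=\varepsilon^{-2}2^{-d/4}$.

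**Part (b).** Let $m=s=2^{k-1}$ with $k\ge9$, and let $L=\lfloor s/\log_2s\rfloor$. Then $s=\Theta(\log d)$, $k=\Theta(\log\log d)$ and $2\le L\le s/8$. The vocabulary is $\{0,1\}$, and the rules are as follows.

- At heights above one, $z$ produces the $s$ strings that differ from $(z,\dots,z)$ in exactly one position.
- At height one, $z$ produces the $2^{k-1}$ strings consisting of $k$ bits of parity $z$ followed by zeros.

The grammar is uniform and non-ambiguous. Every non-leaf symbol is marginally uniform, so $\kappa=1$ at every position. At every level-$l$ position, the two posteriors are at distance $\sqrt2(1-2/s)^{l-1}\ge\frac34\sqrt2>1$.

Let $z_1,\dots,z_B$ be the symbols at height one, where $B=d/s$. Permute the $Bk$ non-padding positions uniformly, and let $S_j$ be the resulting block below $z_j$. Write $\chi_S=(-1)^{\operatorname{par}(S)}$. Given $z$, these bits have density $\prod_j(1+(-1)^{z_j}\chi_{S_j})$ with respect to the uniform law. With $S_J=\bigcup_{j\in J}S_j$ and $\phi_\zeta=\phi(\cdot,\zeta)$, we obtain
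$$\mathbb E_{P_\pi}\phi=\sum_{J\subseteq[B]}\mathbb E_{\zeta,z}\Big[(-1)^{\sum_{j\in J}z_j}\,\widehat{\phi_\zeta}(S_J)\Big].$$

Under $P_0$, draw $(\zeta,z)$ as before, and draw the $Bk$ bits uniformly subject to having total parity $\sum_jz_j$. This keeps exactly the terms $J=\varnothing$ and $J=[B]$. Complementing all non-leaf symbols preserves their joint law, flips $\zeta$, and preserves the parity of $\sum_jz_j$, because $B$ is even. So the label is independent of $x$ under $P_0$, and every classifier has accuracy $1/2$.

For $|J|=j$, the set $S_J$ is uniform among $\binom{Bk}{jk}\ge\binom Bj^k$ sets. Parseval's identity and Cauchy–Schwarz give $\mathbb E_\pi|\widehat{\phi_\zeta}(S_J)|\le\binom Bj^{-k/2}$. Therefore
$$\mathbb E_\pi\big|\mathbb E_{P_\pi}\phi-\mathbb E_{P_0}\phi\big|\le\sum_{j=1}^{B-1}\binom Bj^{1-k/2}\le B^{2-k/2}=d^{-\Omega(\log\log d)}.$$
Markov's inequality gives (5) with $\eta=\varepsilon^{-1}d^{-\Omega(\log\log d)}$. ∎
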